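# Adaptive Match-Making with Weighted Users Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In adaptive match-making, a service arranges dates one at a time, subject to a limit for each user, and learns how each date went before arranging the next. Golovin and Krause showed that when outcomes are independent, the greedy policy collects a third of the optimal expected reward. We prove that for some absolute constant $\varepsilon>0$, approximating the optimum within a factor $1-\varepsilon$ is PSPACE-hard. This holds on bipartite graphs, when the reward is the total weight of the users who have had a good date and the weights are polynomially bounded. The same instances give the same hardness for vertex-weighted stochastic matching with patience. Earlier hardness results of this strength for matching rely on a prescribed arrival order, whereas here the policy chooses the order. We also show, unconditionally, that a $(1-\varepsilon)$-optimal policy for such weighted instances may need polynomially many rounds of feedback.

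## 1. Introduction

The greedy algorithm maximizes a monotone submodular function under $p$ matroid constraints to within a factor $1/(p+1)$ [1]. Golovin and Krause [2] carried this guarantee over to adaptive policies and applied it to match-making. There the items are dates with independent random outcomes, each user accepts a limited number of dates, and the greedy policy is a $1/3$-approximation. They propose two objectives: the number of users who have a good date, and the sum over users of the best score that the user gives to any date.

How far can the factor $1/3$ be raised? For arbitrary submodular objectives, the hardness of maximum coverage [3] sets a limit of $1-1/e$. That limit says nothing about the two proposed objectives, for which the problem with known outcomes is a polynomial-time matching problem. One might even hope for an approximation scheme. If only one user's score counts, the problem is adaptive ProbeMax, which has such a scheme, based on policies with a constant number of rounds [4, 5]. The same question arises for stochastic matching with patience [6, 7], a model of online dating in which users leave after their first good date.

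The closest lower bound is due to Papadimitriou, Pollner, Saberi and Wajc [8]. Building on the work of Condon et al. [9] on stochastic satisfiability, they show that the optimal policy for *online* weighted matching is PSPACE-hard to approximate. More recently, NP-hardness of approximation was shown for online matching with i.i.d. arrivals [10] and with impatient participants [11]. In these models an arrival process forces decisions to be made before later randomness is seen. A match-making policy is under no such pressure, and may look at the informative dates first. For stochastic packing, where the order is also free, Dean et al. [12] proved that finding an exactly optimal policy is PSPACE-hard. To our knowledge, PSPACE-hardness of approximation was not known for a matching problem with independent outcomes and a free order.

In this article, we prove that match-making is PSPACE-hard to approximate within $1-\varepsilon$ when the objective is the total weight of the users with a good date. This is a special case of the score objective of [2]. The result also covers vertex-weighted stochastic matching with patience. It implies that near-optimal policies do not even have polynomial-size circuits unless PSPACE = MA. We further construct weighted instances on which a $(1-\varepsilon)$-optimal policy needs polynomially many rounds, although one round always suffices for half the optimum [13]. The constant $\varepsilon$ is small, and the construction needs some users of polynomially large weight.

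The proof makes the policy impose an order on itself. Each random bit of an interactive proof is the status of one heavy user, who has many dates that are each unlikely to succeed. Each of these dates is safe to arrange only after one bit of an encoding of the proof so far has been fixed. Thus learning a challenge requires committing to its whole history. Encoding the history repeatedly goes back to [9], and tying a challenge to its history is reminiscent of the Fiat–Shamir transform [14]. From [8] we take the device of letting the free user of a true literal serve rare demands from its clauses.

## 2. Background

We begin with the optimization problem, and then prepare two tools from complexity theory.

### 2.1. Adaptive match-making

**Definition 1 (Weighted match-making).** *An instance is a graph $G=(V,E)$ with a limit $d(v)\in\mathbb N$ and a weight $w(v)\ge0$ for each user $v$, and a probability $q(e)$ for each edge $e$. In the random realization $\Phi$, each edge $e$ is independently* good *with probability $q(e)$, and* bad *otherwise. Given a set $A\subseteq E$ of dates, a user is* happy *if it lies on a good edge of $A$. The reward $f(A,\Phi)$ is the total weight of the happy users.*

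A policy $\pi$, possibly randomized, selects distinct edges one at a time and sees the state of each. It is *feasible* if it never selects more than $d(v)$ edges at any user $v$. Its expected reward is $f_{\rm avg}(\pi)$. This is the score model of [2] in which $v$ gives score $w(v)$ to a good date and $0$ to a bad one.

If all outcomes are known, the problem reduces to maximum-weight matching: keep the good edges, split each $v$ into $d(v)$ copies, and put its weight on one copy. With random outcomes, the expected reward of a fixed set has a closed form, so the non-adaptive problem is an NP optimization problem.

**Definition 2 (Committal policies and rounds).** *A feasible policy is* committal *if it never selects an edge at a user who is already happy. A policy* works in $R$ rounds *if it selects at most $R$ batches of edges, choosing each batch from the outcomes of the earlier batches only.*

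Under a committal policy, the good selected edges form a matching, and $f$ is the weight of the users it covers. Optimizing over committal policies is therefore vertex-weighted stochastic matching with patience $d$ [6, 7].

### 2.2. Interactive proofs

We reduce from the PSPACE-complete problem of deciding a formula $Q=Q_1x_1\cdots Q_mx_m\,\psi$, where $\psi$ is a 3-CNF. By adding unused variables, we may assume that $\psi$ has at most $m$ clauses and that $m$ exceeds any desired constant. Asymptotic notation refers to $m\to\infty$. Let $N$ be the least number of the form $2\cdot3^j$ with $N\ge m$, and identify $\{0,1\}^N$ with the field $\mathbb F=\mathbb F_2[Y]/(Y^N+Y^{N/2}+1)$.

We recall the arithmetization of Shamir and Shen [15, 16]. For a polynomial $P$, write $P^0,P^1$ for the results of substituting $0,1$ for $X_i$, and put

$$\forall_iP=P^0P^1,\qquad \exists_iP=1-(1-P^0)(1-P^1),\qquad \mathrm{Lin}_iP=(1-X_i)P^0+X_iP^1 .$$

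Start from the product of the clause polynomials of $\psi$. For $i=m,\dots,1$, apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_m$ and then the operator for $Q_i$. With $L=m(m+1)$, this gives polynomials $P_L,\dots,P_0$ in $m$ variables, each of total degree at most $3m^2$. The polynomial $P_L$ can be evaluated in polynomial time, and $P_0$ is the constant truth value of $Q$. For $j<L$ and $a\in\mathbb F^m$,

$$P_j(a)=\omega_j\big(a,\,P_{j+1}(a^0),\,P_{j+1}(a^1)\big), \qquad (1)$$

where $\omega_j$ is one of the three rules above, and $a^0,a^1$ are $a$ with the relevant coordinate set to $0,1$.

We need a protocol that stays sound when many of its challenges are corrupted. In the spirit of [9], we combine claims along curves and never discard a claim. A *claim of level $j$* is a triple $(j,a,v)$, and it is true if $P_j(a)=v$. Initially the only claim is $(0,\mathbf 0,1)$. Let $T=2L$, and fix distinct $\alpha_1,\dots,\alpha_{2T}\in\mathbb F$. Stage $t=1,\dots,T$ runs as follows.

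1. For each $j<L$, list the existing claims $(j,a_1,v_1),\dots,(j,a_s,v_s)$ of level $j$, where $s\le T$. Let $\Gamma_{t,j}:\mathbb F\to\mathbb F^m$ be the curve of degree less than $2s$ with $\Gamma_{t,j}(\alpha_{2i-1})=a_i^0$ and $\Gamma_{t,j}(\alpha_{2i})=a_i^1$ for all $i\le s$. If $s=0$, use the zero curve.
2. The prover sends a list $u_t$ of univariate polynomials $u_{t,j}$, $j<L$, of degree at most $6m^2T$. The verifier checks that $v_i=\omega_j(a_i,u_{t,j}(\alpha_{2i-1}),u_{t,j}(\alpha_{2i}))$ for every listed claim.
3. A challenge $r_t\in\mathbb F$ is announced. For each $j<L$, the claim $(j+1,\Gamma_{t,j}(r_t),u_{t,j}(r_t))$ is added.

A transcript $(u_1,r_1,\dots,u_T,r_T)$ is *accepted* if all checks pass and all claims of level $L$ are true. This can be decided in polynomial time. The *history* of stage $t$ is $z_t=(u_1,r_1,\dots,r_{t-1},u_t)$.

**Lemma 3.** *If $Q$ is true, the prover can obtain an accepted transcript whatever the challenges are. If $Q$ is false, each history $z$ determines a set $B(z)\subseteq\mathbb F$ of size at most $6m^2TL$ such that, in every accepted transcript, $r_t\in B(z_t)$ for more than $T/2$ stages $t$.*

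PROOF. If $Q$ is true, the prover sends $u_{t,j}=P_{j+1}\circ\Gamma_{t,j}$. All claims are then true, and all checks pass by Eq. (1).

Suppose $Q$ is false. Let $B(z_t)$ consist of the points at which, for some $j$, the polynomials $u_{t,j}$ and $P_{j+1}\circ\Gamma_{t,j}$ agree although they are distinct. The degree bound gives the bound on its size.

In an accepted transcript, track the highest level $j$ that has a false claim. It starts at $0$, never decreases, and never reaches $L$. In each stage $t$, the check on a false claim of level $j$ forces $u_{t,j}\ne P_{j+1}\circ\Gamma_{t,j}$. If $r_t\notin B(z_t)$, the new claim of level $j+1$ is therefore false. This can happen at most $L-1<T/2$ times. □

### 2.3. Proofs of proximity

We use the existence of PCPs of proximity, also called assignment testers, in the following form.

**Theorem 4 ([17, 18]).** *For every $\gamma>0$ there are $\delta_0>0$ and a polynomial-time algorithm that maps a Boolean circuit with $\ell$ inputs to a 3-CNF over the inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment violating at most a $\delta_0$ fraction of the clauses is, on the inputs, within Hamming distance $\gamma\ell$ of an accepted input.*

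We need a version in which each variable occurs a bounded number of times and the inputs make up a constant fraction of the variables. Write $a^{(K)}$ for the string $a$ with every bit repeated $K$ times.

**Lemma 5.** *For every $\gamma\in(0,1)$ there are $\delta_1\in(0,\gamma]$, $D_1\in\mathbb N$ and a polynomial-time algorithm that maps a circuit with $\ell$ inputs to an integer $K\ge1$ and a CNF. The CNF has at most $4K\ell$ variables, of which $K\ell$ are designated as* ports. *Each clause has at most three literals, on distinct variables, and each variable lies in at most $D_1$ clauses. Moreover:*

- *For every accepted input $a$, setting the ports to $a^{(K)}$ extends to a satisfying assignment.*
- *If an assignment violates at most $\delta_1K\ell$ clauses, its ports are within distance $\gamma K\ell$ of $a^{(K)}$ for some accepted input $a$.*

PROOF. We use the expander replacement of [19]. Apply Theorem 4 with $\gamma/2$, and let $K$ be the number of clauses. Repeat every clause $\ell$ times, and replace each occurrence of a variable by a fresh copy. Give each input $K$ further copies, which are the ports. Join the copies of each variable by a bounded-degree multigraph of edge expansion at least $1$, and write two clauses expressing equality for each edge. The size bounds and the first property are immediate.

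Suppose an assignment violates $v_1$ repeated clauses and $v_2$ equality clauses. By expansion, at most $v_2$ copies disagree with the majority value of their variable. So the majority assignment violates at most $v_1+v_2$ of the $K\ell$ repeated clauses. Put $\delta_1=\min\{\delta_0,\gamma/2\}$. If $v_1+v_2\le\delta_1K\ell$, the majority input is within distance $\gamma\ell/2$ of an accepted $a$. The ports are then within distance $\gamma K\ell/2+v_2\le\gamma K\ell$ of $a^{(K)}$. □

## 3. Stochastic Satisfiability Without a Fixed Order

In this section, we prove hardness for a satisfiability game in which the player chooses the order of the variables. Its random bits have the form that dates will be able to supply.

**Definition 6 (Assignment game).** *A game consists of $n$ Boolean variables, a list of* ordinary clauses *with at most three literals on distinct variables, an integer $W$, and a set of* hubs. *Each hub $h$ has a set $A_h$ of $W$ variables called* triggers *and a set $R_h$ of variables called* readers. *All these sets are disjoint.*

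*Given a parameter $\eta$, each trigger and each reader $y$ has an independent random bit $b_y$. It equals $1$ with probability $(1-\eta)/W$ for a trigger, and $1/W$ for a reader. Put*

$$\rho'_h=\bigvee_{y\in A_h}b_y,\qquad \rho_h=\bigvee_{y\in A_h\cup R_h}b_y .$$

*Each $y\in R_h$ has a* reading clause *$\bar y\vee\rho_h$, whose only variable is $y$.*

*The player sees the readers' bits at the start. It then assigns all the variables irrevocably, in any order, and sees $b_y$ after assigning a trigger $y$. Its* loss *is the number of violated clauses of both kinds.*

Rounds are defined for strategies as they are for policies. In each round, the player fixes a list of assignments before seeing any of the resulting bits.

**Theorem 7.** *There are constants $\delta\in(0,1)$ and $D\in\mathbb N$, and a polynomial-time algorithm that turns $Q$ into a game in which each variable lies in at most $D$ clauses. For all sufficiently large $m$ and all $\eta\in(0,1/100]$, the following hold.*

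*(a) If $Q$ is true, some strategy sets every reader $y\in R_h$ to $\rho'_h$, and satisfies all ordinary clauses with probability $1-o(1)$. It uses no information except the bits $\rho'_h$, each consulted after all of $A_h$ is assigned.*

*(b) If $Q$ is false, every strategy has expected loss at least $\delta n$.*

*(c) For every $Q$, every strategy that works in $L$ rounds has expected loss at least $\delta n$.*

PROOF. Pad all histories to a common length. Fix an explicit binary linear code for them, of polynomial length $M$ and relative distance at least $0.4$. A Reed–Solomon code concatenated with a Hadamard code will do.

The hubs are the pairs $(t,i)$ with $1\le t\le T$ and $1\le i\le N$. Encode a transcript by one block for each hub. The block of $(t,i)$ consists of $100$ copies of the codeword of $z_t$, followed by $M$ copies of the $i$th bit of $r_t$. A polynomial-size circuit recognizes the encodings of those accepted transcripts in which every challenge has at least $0.62N$ ones.

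Apply Lemma 5 to this circuit with $\gamma=10^{-5}$. This gives the variables and the ordinary clauses. In the block of hub $h$, the ports for the codeword are the triggers, and the remaining ports are the readers. Thus $W=100MK$ and $|R_h|=W/100$. The number of ports is $S=1.01\,WTN$, and $n\le4S$. Take $D=D_1+1$ and $\delta=\delta_1/8$. From now on, "codeword" refers to the repeated word of length $W$.

*Typical outcomes.* We may draw a sequence of $W$ bits for each hub in advance, and hand them to its triggers in the order in which these are assigned. This does not change the distribution of the play. Call the last $0.3W$ bits of the sequence *late*. Call the hub *quiet* if its first $0.7W$ bits and all its readers' bits are zero. For large $m$,

$$\mathbb P[\rho'_h=1]\ge1-e^{-0.99}>0.628,\qquad \mathbb P[\rho_h=1]\le1-(1-1/W)^{1.01W}<0.636,$$

and $\mathbb P[h\text{ is quiet}]\ge(1-1/W)^{0.71W}>0.49$. Let $\rho^{(t)},\rho'^{(t)}\in\{0,1\}^N$ collect the bits of the hubs of stage $t$, and let $|\cdot|$ count ones. By Hoeffding's inequality, with probability $1-o(1)$ every stage $t$ satisfies

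$$0.62N\le|\rho'^{(t)}|\le|\rho^{(t)}|\le0.64N\quad\text{and has at least }0.41N\text{ quiet hubs.}\qquad(2)$$

*Part (a).* The player acts as the prover of Lemma 3. In stage $t$, it writes the codeword of $z_t$ on the triggers of every hub of that stage. It then takes $r_t=\rho'^{(t)}$ and sets the readers accordingly. If (2) holds, the circuit accepts the resulting encoding, so the remaining variables can be set to satisfy all ordinary clauses.

*Predictions are unlikely.* For (b) and (c) we may assume that the player is deterministic. A hub $h$ of stage $t$ *locks* when $0.7W$ of its triggers have been assigned. At that moment, let $z_h$ be the history of stage $t$ whose codeword agrees best with these assignments, with ties broken by a fixed rule. No late bit of a hub is seen until after it has locked.

At any moment of the play, let $U_t$ be the set of quiet hubs of stage $t$ none of whose late bits has been seen. Say that a string $r$ *predicts* stage $t$ at this moment if

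$$|U_t|\ge0.4N\quad\text{and}\quad \mathrm{dist}(r,\rho^{(t)})\le0.04N .$$

Suppose that the moment is a stopping time, and that $r$ is determined by what has been seen by then. Condition on the play so far and on all bits that are not late. The bits $\rho_h$ for $h\in U_t$ are then independent, and each is $1$ with probability between $1-e^{-0.297}>1/4$ and $0.3$. If $|U_t|\ge0.4N$, the expected number of them that disagree with $r$ is at least $0.1N$. Hoeffding's inequality gives

$$\mathbb P[r\text{ predicts stage }t]\le e^{-2(0.06)^2N}.\qquad(3)$$

*Small loss yields predictions.* Suppose that (2) holds and the loss is at most $\delta_1S$. By Lemma 5, there is an accepted transcript $(u_1,r_1,\dots,u_T,r_T)$, with $|r_t|\ge0.62N$ for all $t$, whose repeated encoding differs from the ports in at most $\gamma S$ places. Call each differing port and each violated reading clause an *error* of its hub. There are at most $2\gamma S$ errors.

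A hub is *faithful* if it has fewer than $W/100$ errors. A stage is *faithful* if at most $N/100$ of its hubs are unfaithful. An unfaithful stage contains more than $10^{-4}WN$ errors, so more than $T/2$ stages are faithful.

A faithful hub $h=(t,i)$ has two properties.

- We have $z_h=z_t$. Indeed, two distinct codewords differ in at least $0.1W$ of any $0.7W$ positions, while the triggers differ from the codeword of $z_t$ in fewer than $W/100$ positions.
- If the $i$th bit of $r_t$ is $1$, then $\rho_h=1$. Otherwise each of the $W/100$ readers would contribute an error.

By the second property, a faithful stage $t$ has at most $N/100$ positions where $r_t$ is $1$ and $\rho^{(t)}$ is $0$. Hence

$$\mathrm{dist}(r_t,\rho^{(t)})\le 2N/100+|\rho^{(t)}|-|r_t|\le0.04N .$$

Up to and including the moment at which the first faithful hub of this stage locks, only its unfaithful hubs can have shown late bits. So $|U_t|\ge0.41N-0.01N$ during that time. We have shown:

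(∗) *If stage $t$ is faithful, then $r_t$ predicts it at every moment up to and including the locking of its first faithful hub.*

*Part (b).* For every hub $h=(t,i)$, apply Eq. (3) at the moment $h$ locks, to stage $t$ and each member of $B(z_h)$. These are polynomially many events, so with probability $1-o(1)$ none occurs.

If (2) holds and the loss is at most $\delta_1S$, Lemma 3 gives a faithful stage $t$ with $r_t\in B(z_t)$. Let $h$ be its first faithful hub to lock. Then $r_t\in B(z_h)$, and by (∗) one of the events occurs. The expected loss is therefore at least $(1-o(1))\delta_1S\ge\delta n$.

*Part (c).* For every hub $h=(t,i)$ and every $s<t$, apply Eq. (3) at the start of the round in which $h$ locks, to stage $s$ and the $s$th challenge listed in $z_h$. This is legitimate because the assignments of a round, and hence $z_h$, are fixed when the round starts. Again, with probability $1-o(1)$ none of these events occurs.

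If (2) holds and the loss is at most $\delta_1S$, there are more than $L$ faithful stages. So there are two of them, $s<t$, whose first faithful hubs lock in the same round. The first faithful hub $h$ of stage $t$ has $z_h=z_t$, which lists $r_s$. By (∗) applied to stage $s$, one of the events occurs. The expected loss is bounded as in (b). □

## 4. Application to Adaptive Match-Making

We now transfer Theorem 7 to match-making.

**Theorem 8.** *There are a constant $\varepsilon>0$ and a polynomial-time algorithm that maps a quantified Boolean formula $Q$ to a weighted match-making instance and a rational $\Lambda\ge1$ such that:*

- *if $Q$ is true, some committal policy has $f_{\rm avg}(\pi)\ge\Lambda$;*
- *if $Q$ is false, every feasible policy has $f_{\rm avg}(\pi)\le(1-\varepsilon)\Lambda$.*

*The graph is bipartite. Users on one side have limit $1$, and users on the other have limit $1$, limit $2$, or a limit equal to their degree. The weights are polynomially bounded nonnegative integers.*

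**Corollary 9.** *For weighted match-making, and for vertex-weighted bipartite stochastic matching with patience, it is PSPACE-hard to approximate the optimal value within a factor $1-\varepsilon/2$. No randomized polynomial-time policy attains this ratio unless PSPACE = BPP. Policies attaining it do not always have polynomial-size circuits unless PSPACE = MA.*

PROOF. The first statement follows directly from Theorem 8. Rewards are polynomially bounded, so polynomially many simulated runs estimate the value of a policy to within $\varepsilon\Lambda/5$ with high probability. This separates $(1-\varepsilon/2)\Lambda$ from $(1-\varepsilon)\Lambda$, which proves the second statement. For the third, Merlin sends the circuit and Arthur simulates it, stopping a run if it proposes an illegal date. □

The same construction gives a lower bound that needs no complexity assumption.

**Theorem 10.** *There are a constant $c>0$ and arbitrarily large instances of the form in Theorem 8 on which every feasible policy that works in $|V|^c$ rounds obtains at most $1-\varepsilon$ times the value of the best committal policy.*

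The rest of this section proves Theorems 8 and 10.

### 4.1. The instance

Take the game of Theorem 7. Fix an integer constant $k\ge240D^3/\delta$, and set $\eta=1/k$.

The users on one side are called *tokens*. They have weight $0$ and limit $1$. Each token has a *price*. A token of positive price has a private neighbor, its *buyer*, who has limit $1$ and weight equal to the price. The edge to the buyer is always good.

There are tokens $\langle x\rangle$ and $\langle\bar x\rangle$ for each variable $x$, and a token $\tau_y$ for each trigger or reader $y$. All of these have price $4$. The other users are as follows.

**Gates.** There is a *clause gate* for each clause $C$ and each variable $x$ of $C$, and a *trigger gate* $g_x$ for each trigger $x$. In both cases the gate belongs to $x$. A gate has weight $8k$ and limit $2$. It has edges that are always good to its *preferred* tokens, and to a private *spare* token of price $8$.

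- A clause gate prefers the tokens of the literals of $C$. For a reading clause $\bar y\vee\rho_h$, these are $\langle\bar y\rangle$ and $\tau_y$.
- A trigger gate $g_x$ prefers only $\tau_x$.

**Wires.** The gates that belong to $x$ are placed on a path, the *wire* of $x$:

$$\langle x\rangle,\ \text{end},\ \text{link},\ \text{gate},\ \text{link},\ \dots,\ \text{gate},\ \text{link},\ \text{end},\ \langle\bar x\rangle .$$

The *links* are new tokens of price $0$. The two *ends* have weight $8k$ and limit $1$. An edge from an end to a literal token is always good. An edge from an end to a link is good with probability $1-1/(2k)$, and an edge from a gate to a link is good with probability $1-1/k$. Gates and ends are together called *stations*.

**Hubs.** Each hub $h$ is a user of weight $5W$ whose limit equals its degree. For each $y\in A_h\cup R_h$, it has an edge to $\tau_y$ that is good with probability $1/W$.

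A wire has one more token than it has stations. When all stations date in the same direction, one literal token is left free to serve gates whose first date went badly. A gate learns whether it needs such a token only by dating along its wire, and so fixing a direction.

We couple the instance with the game as follows. The two link edges of a gate $g$ have the same probability, so we may draw two outcomes in advance and use them in the order in which these edges are selected. Let $\beta_g=1$ if the first outcome is bad, and $\beta_g=0$ otherwise. Let $\xi_y$ indicate that the edge from $\tau_y$ to its hub is good. Put

$$b_y=\xi_y\ \text{ for a reader } y,\qquad b_y=\xi_y(1-\beta_{g_y})\ \text{ for a trigger } y.$$

These bits have the distribution required by Definition 6, and they define $\rho_h$ and $\rho'_h$.

The *profit* of a station or hub is the reward it contributes minus the prices of the tokens it dates. Let $\Pi$ be the sum of all prices. For every feasible policy,

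$$f\le\Pi+\text{total profit},\qquad(4)$$

with equality if all priced tokens that no station or hub dates are given to their buyers. Our benchmark is

$$\Lambda_0=\Pi+(8k-4)\cdot\#\text{ends}+(8k-4/k)\cdot\#\text{gates}+W\sum_h\mathbb P[\rho_h=1].$$

It can be computed in polynomial time. There are at most $(D+1)n$ gates and at most $n/W$ hubs, so $8n\le\Lambda_0=O(n)$.

### 4.2. From strategies to policies

**Lemma 11.** *If $Q$ is true and $m$ is large, some committal policy has $f_{\rm avg}(\pi)\ge\Lambda_0-40D^2n/k^2$.*

PROOF. Follow the strategy of Theorem 7(a). To assign a variable, let every station on its wire date its neighbor on the side of the false literal. This leaves the token of the true literal free.

After assigning a trigger $y\in A_h$, look at the date of $g_y$. If it was bad, let $g_y$ date $\tau_y$. Otherwise let $h$ date $\tau_y$, unless $h$ is already happy. When all of $A_h$ is assigned, $h$ is happy exactly if $\rho'_h=1$, so the policy has the information that the strategy needs. If $h$ is not happy, let it date the tokens of its readers one at a time until it is happy or they run out. Thus $h$ ends up happy exactly if $\rho_h=1$.

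When all variables are assigned, each unhappy clause gate dates a free preferred token if there is one, and its spare otherwise. The remaining priced tokens go to their buyers. This policy is committal, and Eq. (4) holds with equality.

Each end has expected profit $8k-4$, whichever neighbor it dates. Each gate has expected profit $8k-4/k-4\,\mathbb P[\text{it dates its spare}]$. A hub has at most one good date, so its expected number of dates is $W\,\mathbb P[\rho_h=1]$. Its expected profit is therefore $(5W-4W)\,\mathbb P[\rho_h=1]$.

It remains to bound the use of spares. With probability $1-o(1)$, all ordinary clauses are satisfied. In that case every clause gate has a preferred token that is free when the clause gates begin their second dates. For a reading clause, this token is $\langle\bar y\rangle$ if $\rho'_h=0$ and $\tau_y$ if $\rho'_h=1$.

A clause gate then needs its spare only if both its own first date and that of another gate sharing a preferred token were bad. There are at most $9D$ such other gates, so it dates its spare with probability at most $9D/k^2+o(1)$. Summing over the at most $Dn$ clause gates proves the lemma. □

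### 4.3. From policies to strategies

Fix any feasible policy $\pi$. We first show that departures from the behavior above are costly.

An end is *faulty* if it has no date. A gate is *faulty* unless its first date is with a link and, if that date is bad, its second date is with a preferred token. A reader $y\in R_h$ is *missed* if $\rho_h=0$ and $h$ never dates $\tau_y$. Let $Z$ be the number of faulty stations plus the number of missed readers.

**Lemma 12.** $f_{\rm avg}(\pi)\le\Lambda_0-\mathbb E[Z]$.

PROOF. The expected profit of an end is $(8k-4)\,\mathbb P[\text{it has a date}]$, which is at most $8k-4-2\,\mathbb P[\text{it is faulty}]$.

For a gate, let $a$ be the probability that its first date is with a link. Let $a'$ be the probability that its first date is with a link, is bad, and is not followed by a date with a preferred token. The gate is faulty with probability $1-a+a'$. There are four cases.

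| Case | Probability | Conditional expected profit |
|---|---|---|
| No first date with a link | $1-a$ | at most $8k-4$ |
| Good first date with a link | $a(1-1/k)$ | at most $8k$ |
| Bad first date, then a preferred token | $a/k-a'$ | $8k-4$ |
| Bad first date, then the spare, the other link, or nothing | $a'$ | at most $8k-8$ |

The expected profit of the gate is thus at most

$$8k-\tfrac4k-\left(4-\tfrac4k\right)(1-a)-4a'\ \le\ 8k-\tfrac4k-2\,\mathbb P[\text{it is faulty}].\qquad(5)$$

Now consider a hub $h$. Its expected number of dates is $W$ times its expected number of good dates, and hence at least $W\,\mathbb P[h\text{ is happy}]$. So its expected profit is at most $W\,\mathbb P[h\text{ is happy}]$. We claim that

$$W\,\mathbb P[h\text{ is happy}]\le W\,\mathbb P[\rho_h=1]+\sum_{y\in A_h}\mathbb P[g_y\text{ is faulty}]-\sum_{y\in R_h}\mathbb P[y\text{ is missed}].\qquad(6)$$

Note that whether $h$ dates $\tau_y$ does not depend on $\xi_y$. Let $H$ be the event that $h$ dates some $\tau_y$ with $b_y=1$.

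If $h$ is happy and $H$ fails, then $h$ dated $\tau_y$ for a trigger $y$ with $\xi_y=\beta_{g_y}=1$. Whenever $h$ dates $\tau_y$ and $\beta_{g_y}=1$, the gate $g_y$ is faulty, since it cannot date its only preferred token. Therefore

$$\mathbb P[h\text{ is happy}]\le\mathbb P[H]+\frac1W\sum_{y\in A_h}\mathbb P[g_y\text{ is faulty}].$$

For a reader $y\in R_h$, let $H_y$ be the event that $b_y$ is the only nonzero bit of $h$ and that $h$ does not date $\tau_y$. The events $H$ and $H_y$, $y\in R_h$, are pairwise disjoint, and each implies $\rho_h=1$. Moreover,

$$\mathbb P[H_y]=\frac1W\,\mathbb P[\text{the other bits of $h$ are zero, and $h$ does not date }\tau_y]\ge\frac1W\,\mathbb P[y\text{ is missed}].$$

This proves Eq. (6). Now add the bounds for all stations and hubs, and apply Eq. (4). The fault probability of a trigger gate has coefficient $-2$ in Eq. (5) and $+1$ in Eq. (6), so the lemma follows. □

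Next we show that a policy with few departures plays the game well.

**Lemma 13.** *There is a strategy with expected loss at most $3kD\,\mathbb E[Z]$. If $\pi$ works in $R$ rounds, the strategy works in $R+1$ rounds.*

PROOF. The player simulates $\pi$, listing the edges of any batch in a fixed order. It assigns a variable $x$ at the first of the following events, before revealing the outcome of the edge concerned.

- An edge of the wire of $x$ is selected. The player sets $x=1$ if the edge joins a station to its neighbor on the side of $\langle\bar x\rangle$, and $x=0$ otherwise.
- The variable $x$ is a trigger and its hub dates $\tau_x$. The player sets $x=0$, and we call $x$ *premature*.
- The policy stops. The player sets $x=0$.

The player can supply all outcomes with the correct joint distribution. It knows $\xi_y=b_y$ for every reader. For a trigger $y$, neither $\xi_y$ nor $\beta_{g_y}$ is needed before $y$ is assigned, and at that point the player draws them conditionally on $b_y$. It draws all other outcomes privately. The assignments depend only on which edges are selected, which gives the statement about rounds.

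Call $x$ *damaged* if some station on its wire is faulty. We make two observations.

First, if $x$ is neither premature nor damaged, then an end dates the token of the false literal of $x$. Indeed, every station on the wire dates one of its two neighbors on it. The first selected edge of the wire uses up the token on one side of a station. This forces the next station on that side to date in the same direction, and so on to the end.

Second, the event that a trigger $x$ is premature does not depend on $\beta_{g_x}$. If it occurs and $\beta_{g_x}=1$, then $g_x$ is faulty. Hence

$$\mathbb P[x\text{ is premature}]\le k\,\mathbb P[x\text{ is damaged}].\qquad(7)$$

Fix a clause $C$. Let $E_C$ be the event that $C$ is violated, no variable of $C$ is premature, and every gate of $C$ dates a link. Then

$$\mathbb P[C\text{ is violated}]\le\mathbb P[E_C]+\sum_{x\in C}\big(\mathbb P[x\text{ is premature}]+\mathbb P[x\text{ is damaged}]\big).\qquad(8)$$

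Split $E_C$ into events $E_{C,g}$, according to which gate $g$ of $C$ is the last to have its first date with a link. When that date is selected, all variables of $C$ have been assigned and $\beta_g$ has not been revealed. The bits $\rho_h$ do not involve $\beta_g$, because $g$ is a clause gate. So $E_{C,g}$ is independent of $\beta_g$.

Suppose that $E_{C,g}$ occurs, that $\beta_g=1$, and that no variable of $C$ is damaged. Then $g$ dates a preferred token. This cannot be a literal token, since the literals of $C$ are false and, by the first observation, their tokens are dated by ends. So $C$ is a reading clause $\bar y\vee\rho_h$ with $\rho_h=0$, and $g$ dates $\tau_y$. Thus $y$ is missed. It follows that

$$\frac1k\,\mathbb P[E_C]\le\sum_{x\in C}\mathbb P[x\text{ is damaged}]+\mathbb P[y\text{ is missed}],\qquad(9)$$

where the last term is present only for a reading clause.

Combine Eqs. (7)–(9) and sum over all clauses. Each variable lies in at most $D$ clauses, and each station lies on one wire. The expected loss is therefore at most

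$$(2k+1)D\,\mathbb E[\#\text{faulty stations}]+k\,\mathbb E[\#\text{missed readers}]\le3kD\,\mathbb E[Z].\qquad\square$$

### 4.4. Completing the proofs

PROOF OF THEOREMS 8 AND 10. Put $\Lambda=\Lambda_0-\delta n/(6kD)$, so that $1\le\Lambda=O(n)$. Our choice of $k$ gives $40D^2/k^2\le\delta/(6kD)$. If $Q$ is true, Lemma 11 therefore provides a committal policy of value at least $\Lambda$.

If $Q$ is false, Theorem 7(b) and Lemma 13 give $\mathbb E[Z]\ge\delta n/(3kD)$ for every feasible policy. By Lemma 12,

$$f_{\rm avg}(\pi)\le\Lambda_0-\frac{\delta n}{3kD}=\Lambda-\frac{\delta n}{6kD}\le(1-\varepsilon)\Lambda\qquad(10)$$

for an absolute constant $\varepsilon>0$. Every edge has exactly one token as an endpoint, and all weights lie in $\{0,4,8,8k,5W\}$. This proves Theorem 8.

For Theorem 10, take any true formula $Q$ with $m$ large. Some committal policy has value at least $\Lambda$. By Theorem 7(c) and Lemmas 12 and 13, Eq. (10) holds for every feasible policy that works in $L-1$ rounds. Since $L-1\ge m^2$ and $|V|$ is polynomial in $m$, the theorem follows. □

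## 5. Conclusions

The constant-factor guarantee for adaptive match-making cannot be improved to an approximation scheme unless PSPACE = BPP, even for a user-score objective whose deterministic version is a matching problem. The optimal value can be computed in polynomial space by searching the decision tree, so the hardness cannot be raised to a larger class. Adaptivity is responsible for it, since the non-adaptive problem lies in NP.

Two questions remain open. Our constant $\varepsilon$ inherits the losses of the PCP theorem, and we have not located the best achievable ratio. Also, each hub must weigh as much, up to a constant, as the $W$ assignments that it guards. Our proof therefore does not cover the objective that counts all happy users equally.
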